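# Simulation Complexity of Finding Critical Points of Joint Chance Constrained Programs, with and without Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulation runs are needed to find a feasible $\varepsilon$-critical point of a nonconvex joint chance constrained program from a feasible start, in the worst case over all dimensions. Suppose that the gradient of the joint probability function has $s$ bounded derivatives in the decision and $r$ in the constraint thresholds, and that the sample gradients obey a second-moment bound near the thresholds. We prove that the answer is $\varepsilon^{-3-1/r-1/s}$, up to a logarithmic factor. Kernel gradient estimators attain this rate, and neither higher derivatives nor the reuse of scenarios can improve it.

We then add fixed moment bounds that control the Hessian estimator, and consider algorithms that simulate each scenario once. The same exponent remains optimal for gradient methods. Hessians reduce it to at most $3+2/r$ when $s<r$, and cannot reduce it when $s\ge 2r$. The range $r\le s<2r$ remains open under these fixed bounds.

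## 1 Introduction

This paper concerns the chance constrained program (CCP)

$$\min_{x\in X} f(x)\quad\text{subject to}\quad h(x)=\Pr\{c_1(x,\xi)\ge0,\ldots,c_m(x,\xi)\ge0\}\ge1-\alpha, \tag{1}$$

where $X\subset\mathbb R^d$ is convex and $\alpha\in(0,1)$. The functions $c_i$ are outputs of a simulation model, and neither $f$ nor the feasible set need be convex.

Hong and Jiang (2017) expressed $\nabla h$ and $\nabla^2h$ through conditional expectations, estimated them by kernels, and passed the estimates to a nonlinear solver. In their experiments the Hessian brought no improvement. They left three questions. How fast can such a method converge? How much simulation delivers a prescribed accuracy together with feasibility? Can any algorithm profit from the Hessian?

On the first two questions, the CCP literature offers several convergent methods. These include sequential convex approximation (Hong et al. 2011), stochastic approximation with smoothed indicators (Andrieu et al. 2011, Kannan and Luedtke 2021), smoothed sample quantiles (Peña-Ordieres et al. 2020), and nonsmooth approximations (Cui et al. 2022). To our knowledge, matching upper and lower bounds on the simulation effort have not been established for nonconvex CCPs.

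Much more is known for expectations of smooth functions. Stochastic gradient descent finds an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ samples (Ghadimi and Lan 2013), which is optimal (Arjevani et al. 2023). If the gradient has $s$ bounded derivatives, extrapolated momentum gives roughly $\varepsilon^{-3-1/s}$ (Cutkosky and Mehta 2020, He 2024). On the third question, the closest work is Arjevani et al. (2020). They show that Hessian estimates of bounded variance give $\varepsilon^{-3}$, and that higher derivatives add nothing. Recent work treats second-order stationarity with sample reuse (Chen et al. 2026) and smooth expectation constraints (Bollapragada and Kumar 2026).

These results do not settle Problem (1). Kernel estimators are biased, and their variances diverge as the bandwidth shrinks. The known lower bounds rely on rare samples with very large effects, whereas an event of probability $p$ can change a probability by at most $p$. Moreover, an algorithm sees $c_i$ and its derivatives, and is not obliged to form kernel estimates from them.

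Let $s$ and $r$ be the orders of smoothness of the gradient in the decision and in the thresholds. Under the assumptions of Section 2.1, we prove the following.

1. A gradient method finds an $\varepsilon$-critical point with $O(\varepsilon^{-3-1/r-1/s}\log(1/\varepsilon))$ simulation calls, independently of $d$. With high probability, all its iterates satisfy the true chance constraint.

2. In sufficiently high dimension, every algorithm needs $\Omega(\varepsilon^{-3-1/r-1/s})$ calls, even if it sees derivatives of all orders and reuses scenarios freely. For example, the exponent is $5$ when $r=s=1$ and $4$ when $r=s=2$.

3. Add a fourth-moment bound on the sample gradients and a fixed second-moment bound on the sample Hessians. Among algorithms that use each scenario once, Hessians then give a polynomial saving over every gradient method if $s<r$, and no polynomial saving if $s\ge2r$.

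Section 2 contains the model and the algorithms. Section 3 proves the lower bounds and compares gradients with Hessians. Section 4 concludes.

## 2 Analysis of Upper Bounds

We write $\|\cdot\|$ for Euclidean and operator norms. Derivatives of $c_i$ are taken in $x$. In this section $C$ denotes constants that depend only on $m,r,s$ and the constant $B$ below.

### 2.1 Background

Fix integers $r,s\ge1$ and numbers $B,G\ge1$. For $y\in\mathbb R^m$, let

$$H(x,y)=\Pr\{c_i(x,\xi)\ge y_i,\ i=1,\ldots,m\},$$

so that $h(x)=H(x,0)$. Conditions involving $x$, $i$ and $t$ are required for all $x\in\mathbb R^d$, all $i$ and all $t\in(0,1]$.

**Assumption 1.** *The set $X$ is closed and convex, and $\nabla f$ is $B$-Lipschitz. A feasible point $x_0$ is given, and $f\ge f(x_0)-B$ on the feasible set.*

**Assumption 2.** *The function $c_i(\cdot,\xi)$ is almost surely differentiable at $x$, and is Lipschitz on a neighborhood of $x$ with an integrable constant. Moreover, $\mathrm E[\|\nabla c_i\|^21_{\{|c_i|\le t\}}]\le Bt$.*

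**Assumption 3.** *The derivatives of $h$ of orders $2,\ldots,s+1$ are continuous and have norm at most $B$. The gradient $\nabla_xH$ is continuous on $\mathbb R^d\times[-1,1]^m$. It is $r$ times continuously differentiable in $y$, and its $y$-derivatives of order $r$ have norm at most $B$.*

For Hessian estimation we need one more assumption.

**Assumption 4.** *The function $c_i(\cdot,\xi)$ is twice continuously differentiable, and*

$$\mathrm E[\|\nabla c_i\|^41_{\{|c_i|\le t\}}]\le Bt,\qquad \mathrm E\|\nabla^2c_i\|^2\le BG^2.$$

Assumptions 2 to 4 are quantitative counterparts of the conditions of Hong and Jiang (2017). The two gradient moment bounds hold when $c_i$ has a bounded gradient and a bounded density. The orders $r$ and $s$ can differ. For instance, adding independent normal noise to constraints with two bounded derivatives gives $s=1$ and any $r$.

Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, called scenarios. A *call* of order $q$ specifies a point $x\in\mathbb R^d$ and an index $\ell$. It returns all $c_i(x,\xi_\ell)$ and their derivatives up to order $q$. An algorithm may be adaptive and randomized, and it knows $f,X,\alpha,x_0$ and the constants above. It learns about the chance constraint only through calls. It is *single-pass* if it never uses an index twice.

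For feasible $x$, we measure optimality in the manner of Topkis and Veinott (1967):

$$\operatorname{gap}(x)=\max_{x+e\in X,\ \|e\|\le1}\ \min\big\{-\langle\nabla f(x),e\rangle,\ h(x)-(1-\alpha)+\langle\nabla h(x),e\rangle\big\}. \tag{2}$$

A point is *$\varepsilon$-critical* if it is feasible and $\operatorname{gap}(x)\le\varepsilon$. Every local minimizer is $0$-critical. When $X=\mathbb R^d$, the minimax theorem identifies the gap with the Fritz John residual:

$$\operatorname{gap}(x)=\min_{0\le\theta\le1}\big\{\|\theta\nabla f-(1-\theta)\nabla h\|+(1-\theta)(h-1+\alpha)\big\}. \tag{3}$$

Hence a feasible point with KKT residual at most $\varepsilon$ is $\varepsilon$-critical. Conversely, suppose that $x$ is $\varepsilon$-critical and that some admissible $e$ makes the second term in (2) at least $\tau\ge2\varepsilon$. This constraint qualification forces $\theta\ge\tau/(2\tau+2\|\nabla f(x)\|)$ in (3), and division by $\theta$ bounds the KKT residual by $\varepsilon/\theta$.

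### 2.2 Monte Carlo Method for Tracking the Gradient

Take a smooth kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<r$. Put $\bar K(t)=\int_{-\infty}^tK$. For $\delta\in(0,1]$, define

$$Q(x,\xi)=\prod_{i=1}^m\bar K\!\left(\frac{c_i(x,\xi)}{\delta}\right),\qquad h_\delta=\mathrm EQ,\qquad Y=\nabla Q,\qquad Z=\nabla^2Q.$$

The quantities $Y$ and $Z$ are one-sample versions of estimators (11) and (20) of Hong and Jiang (2017), with the remaining indicators smoothed as well. This modification makes $Z$ the exact derivative of $Y$.

**Lemma 1.** *Under Assumptions 2 and 3,*

$$\mathrm EY=\nabla h_\delta,\qquad \|\nabla h_\delta-\nabla h\|\le C\delta^r,\qquad \mathrm E\|Y\|^2\le C/\delta.$$

*If Assumption 4 also holds, then $\mathrm E\|Z\|^2\le C(\delta^{-3}+G^2\delta^{-2})$.*

*Proof.* The first identity follows from dominated convergence. By Fubini's theorem, $h_\delta(x)=\int H(x,\delta t)\prod_iK(t_i)\,dt$. Differentiate in $x$ and expand in $t$. The terms of degrees $1,\ldots,r-1$ integrate to zero, which gives the bias bound.

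Let $I_i=1_{\{|c_i|\le\delta\}}$. The product rule, with $2ab\le a^2+b^2$ for the terms involving two constraints, gives

$$\|Y\|\le \frac C\delta\sum_iI_i\|\nabla c_i\|,\qquad \|Z\|\le C\sum_iI_i\left(\frac{\|\nabla^2c_i\|}{\delta}+\frac{\|\nabla c_i\|^2}{\delta^2}\right).$$

Squaring and taking expectations completes the proof. □

We will update a running estimate of the value and gradient as $x$ moves. Given $\varepsilon_1\in(0,1]$, set $\delta=\varepsilon_1^{1/r}$. There are two versions, each with a length scale $\lambda$ and a target $\Gamma$:

- The *gradient version* has $\lambda=\varepsilon_1^{1/s}$ and $\Gamma=(h,\nabla h)$.
- The *Hessian version* has $\lambda=\min\{\delta,\sqrt\delta/G\}$ and $\Gamma=(h,\nabla h_\delta)$.

The first uses the extrapolation idea of Cutkosky and Mehta (2020) and He (2024). The second uses Hessian corrections as in Arjevani et al. (2020), Zhang et al. (2020) and Tran and Cutkosky (2022).

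**Lemma 2.** *Suppose that Assumptions 2 and 3 hold, together with Assumption 4 for the Hessian version. Let $0<\gamma\le\varepsilon_1$ and $\|e\|\le1$. From at most $s+1$ calls on new scenarios, one can form a vector $\Xi(x,e)$ such that*

$$\Big\|\mathrm E\,\Xi-\Gamma(x)-\frac{\Gamma(x+\gamma\lambda e)-\Gamma(x)}{\gamma}\Big\|\le C\varepsilon_1,\qquad \mathrm E\|\Xi\|^2\le\frac C\delta,\qquad \|\Xi\|\le\frac1{\varepsilon_1\delta}.$$

*The calls have order one in the gradient version and order two in the Hessian version. The latter can also be implemented by two first-order calls on a common scenario.*

*Proof.* It suffices to obtain the first two bounds. Replacing $\Xi$ by zero when its norm exceeds $1/(\varepsilon_1\delta)$ then changes its mean by at most $\varepsilon_1\delta\,\mathrm E\|\Xi\|^2\le C\varepsilon_1$.

For the first coordinate, use $\prod_i1_{\{c_i(x,\xi)\ge0\}}+\lambda\langle Y(x),e\rangle$. Its bias is at most $C(\delta^r+\gamma)$, and its second moment is at most $C/\delta$.

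For the other coordinates in the gradient version, consider the functional

$$\mathcal L\varphi=\varphi(0)+\frac{\varphi(\gamma)-\varphi(0)}{\gamma}.$$

It is bounded on $C^1[0,1]$, uniformly in $\gamma$. Let $\beta_i$ be its value on the $i$th Lagrange polynomial for the nodes $1/s,2/s,\ldots,1$. Then $|\beta_i|\le C$, and $\mathcal L\varphi=\sum_i\beta_i\varphi(i/s)$ for polynomials of degree less than $s$. For $\varphi(t)=\nabla h(x+t\lambda e)$, the remainder after the Taylor polynomial of degree $s-1$ has $C^1$ norm at most $C\lambda^s=C\varepsilon_1$. By Lemma 1, the estimator

$$\sum_{i=1}^s\beta_iY(x+i\lambda e/s)$$

therefore has the required bias and second moment.

In the Hessian version, use $Y(x)+\lambda Z(x+U\gamma\lambda e)e$, with $U$ uniform on $[0,1]$. For each scenario,

$$\lambda\int_0^1Z(x+t\gamma\lambda e,\xi)e\,dt=\frac{Y(x+\gamma\lambda e,\xi)-Y(x,\xi)}{\gamma}. \tag{4}$$

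Thus these coordinates have no bias. Their second moment is at most $C/\delta+C\lambda^2(\delta^{-3}+G^2\delta^{-2})\le C/\delta$. Finally, the Hessian term may be replaced by the right-hand side of (4), as in Cutkosky and Orabona (2019). This preserves the mean and, by Jensen's inequality, the second-moment bound. □

### 2.3 Chance Constrained Programs

Choose $\gamma$ so that $1/\gamma$ is an integer, and let $\hat\Gamma_0$ be the average of $1/\gamma$ independent copies of $\Xi(x_0,0)$. For $\ell=0,1,\ldots$, perform the following steps.

1. Solve (2) at $x_\ell$, with $\hat\Gamma_\ell$ in place of $(h,\nabla h)$. This is a convex problem. Let $e_\ell$ be a solution.
2. If its value is at most $3\varepsilon/4$, or if $\ell>2B/(\gamma\lambda\varepsilon)$, return $x_\ell$.
3. Otherwise set
$$x_{\ell+1}=x_\ell+\gamma\lambda e_\ell,\qquad \hat\Gamma_{\ell+1}=(1-\gamma)\hat\Gamma_\ell+\gamma\,\Xi(x_\ell,e_\ell).$$

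We use the following consequence of Theorem 3.4 of Pinelis (1994). Suppose a martingale in a Hilbert space starts at zero, has increments of norm at most $a$, and has conditional second moments that sum to at most $v$. Then its norm exceeds $t$ with probability at most $2\exp\{-t^2/(2v+2at/3)\}$.

**Theorem 1.** *Let $\varepsilon,\rho\in(0,1/2]$. With suitable parameters, with probability at least $1-\rho$, all iterates are feasible and the output is $\varepsilon$-critical. The number of calls is bounded as follows.*

*(a) Under Assumptions 1 to 3, a first-order single-pass algorithm uses at most*

$$C\varepsilon^{-3-1/r-1/s}\log\frac1{\varepsilon\rho}.$$

*(b) Under Assumptions 1 to 4, a second-order single-pass algorithm uses at most*

$$C\varepsilon^{-3-1/r}\min\Big\{\varepsilon^{-1/s},\ \max\big(\varepsilon^{-1/r},G\varepsilon^{-1/(2r)}\big)\Big\}\log\frac1{\varepsilon\rho}.$$

*The bound in (b) is also attained by a first-order algorithm that uses each scenario at most twice.*

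*Proof.* Use the gradient version for (a), and the version with the larger $\lambda$ for (b). In either case $\lambda\ge\varepsilon_1$. Set

$$\varepsilon_1=\frac{\varepsilon}{C_1},\qquad \frac1\gamma=\left\lceil\frac{C_2}{\varepsilon_1^2\delta}\log\frac1{\varepsilon\rho}\right\rceil,$$

where first $C_1$ and then $C_2$ are chosen large.

Let $\Delta_\ell=\hat\Gamma_\ell-\Gamma(x_\ell)$. Then

$$\Delta_{\ell+1}=(1-\gamma)\Delta_\ell+\gamma\Big[\Xi(x_\ell,e_\ell)-\Gamma(x_\ell)-\frac{\Gamma(x_{\ell+1})-\Gamma(x_\ell)}\gamma\Big].$$

Including the initial samples, $\Delta_\ell$ is thus a weighted sum of the errors in Lemma 2. The weights are deterministic, lie in $[0,\gamma]$, and sum to one. The conditional means contribute at most $C\varepsilon_1$. The remainder is a martingale sum with $a=2\gamma/(\varepsilon_1\delta)$ and $v=C\gamma/\delta$, where increments after termination are set to zero. Its norm exceeds $\varepsilon_1$ with probability at most $2\exp\{-\varepsilon_1^2\delta/(C\gamma)\}$.

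There are at most $2+2B/(\gamma\lambda\varepsilon)$ iterations. By a union bound and Lemma 1, with probability at least $1-\rho$, the errors in $h$ and $\nabla h$ sum to at most $C\varepsilon_1\le\varepsilon/4$ at every iteration. We work on this event.

Put $\eta=\gamma\lambda$, so that $B\eta\le\varepsilon/2$. Whenever a step is taken,

$$f(x_{\ell+1})\le f(x_\ell)-\tfrac34\eta\varepsilon+\tfrac12B\eta^2\le f(x_\ell)-\tfrac12\eta\varepsilon$$

and

$$h(x_{\ell+1})-(1-\alpha)\ge(1-\eta)\,[h(x_\ell)-(1-\alpha)]+\tfrac12\eta\varepsilon-\tfrac12B\eta^2.$$

Since $X$ is convex, every iterate is feasible. Assumption 1 then allows at most $2B/(\eta\varepsilon)$ steps. The algorithm therefore stops through its first test, and the output has gap at most $\varepsilon$. The total number of calls is at most $C/(\gamma\lambda\varepsilon)$, which gives both bounds. □

If $\min_ic_i$ satisfies Assumptions 2 and 3, part (a) may be applied to this single function. The bound then depends on $m$ only through $B$.

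## 3 Analysis of Lower Bounds

We take $m=1$ and $X=\mathbb R^d$. Larger $m$ is covered by adding constraints $c_i\equiv2$. We treat three cases together:

- **(a)** first-order single-pass algorithms;
- **(b)** single-pass algorithms of any order;
- **(c)** arbitrary algorithms of any order.

In this section $C$ depends only on $\alpha,r,s$ and, where relevant, the order of a derivative.

### 3.1 Background

The algorithm will have to locate $T$ hidden vectors, one after another. Hidden chains are used in this way by Carmon et al. (2020), and smooth gates on such chains by Arjevani et al. (2023). We confine the information about the next vector to a layer of width about $\delta$ around the threshold, as in nonparametric lower bounds (Stone 1980), and cover it with normal noise. In case (a), one block of variables receives this information for every link. The noise then never has to change direction, which keeps the sample Hessians bounded.

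**Scales.** Let $\varepsilon_0=C_0\varepsilon$, where $C_0$ is fixed in Lemma 5, and let $\varepsilon$ be small. Put

$$\delta=\varepsilon_0^{1/r},\qquad \lambda=\begin{cases}\varepsilon_0^{1/s}&\text{in (a), (c)},\\ \max\{\varepsilon_0^{1/s},\sqrt\delta/G\}&\text{in (b)},\end{cases}\qquad T=\left\lceil\frac1{\varepsilon_0\lambda}\right\rceil.$$

Both $\delta$ and $\lambda$ tend to zero with $\varepsilon$, and

$$1\le\varepsilon_0T\lambda\le2,\qquad T\lambda^2\ge T\lambda^{s+1}\ge1,\qquad T\lambda\delta^r\ge1,\qquad T\delta\ge1/\lambda. \tag{5}$$

Write $x=(z,\lambda u_0,\lambda u_1,\ldots,\lambda u_T)$, with $z\in\mathbb R$ and $u_j\in\mathbb R^k$. The hidden vectors are $v_1,\ldots,v_T\in\mathbb R^k$. We call them *admissible* if all their norms lie in $[0.99,1.01]$. The integer $k$ is chosen last. The symbol $o(1)$ refers to $k\to\infty$, uniformly in $x$, in $|y|\le1$ and in admissible vectors.

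**Gates.** Fix nonnegative smooth functions $R,A,P$ on $[0,\infty)$ as follows.

- $R$ is nonincreasing, equals $1$ on $[0,0.5^2]$, and vanishes beyond $0.6^2$.
- $A$ is nonincreasing, has $A'\le-1$ on $[0,0.7^2]$, and vanishes beyond $0.8^2$.
- $P$ is nondecreasing, vanishes on $[0,0.2^2]$, and equals $1$ beyond $0.3^2$.

For $1\le j\le T$, let

$$w_j=R\Big(\frac{\|u_0\|^2}4\Big)\,R(\|u_j\|^2)\,R\Big(\sum_{1\le i<j}P(\|u_i-v_i\|^2)\Big),\qquad a_j=\langle v_j+u_j,u_0\rangle.$$

With constants $\Lambda\ge1\ge\mu>0$, also fixed in Lemma 5, let

$$F=\frac\Lambda T\sum_{j=1}^TA(\|u_j-v_j\|^2),\qquad f=z+\frac\mu{2T}\sum_{j=0}^T\|u_j\|^2.$$

**Scenarios.** Put $\omega=\min\{\alpha,1-\alpha\}/2$, and let $U$ be standard normal. With probability $1-\omega$ a scenario is *regular*, and $c=z+F-U$. Otherwise it is a *signal scenario*.

To describe signal scenarios, fix a smooth $\kappa:\mathbb R\to[0,1]$ supported on $[-1,1]$, with $\kappa(0)>0$ and $|\kappa'|\le1/8$. Also fix smooth nondecreasing functions $S,\psi,\chi$ with bounded derivatives, such that:

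- $S(t)=t$ on $[-3,3]$, and $|S|\le4$;
- $\psi(t)=0$ for $t\le0$, and $\psi(t)=t$ for $t\ge1$;
- $\chi(t)=-3$ for $t\le-4$, and $\chi(t)=t$ for $t\ge-2$.

Let $g\sim N(0,I_k/k)$, and let $J$ be uniform on $\{1,\ldots,2T\}$. Let $V$ and $W$ have fixed smooth densities supported on $[-1,0]$ and $[-3,3]$ respectively, the latter positive on $(-3,3)$. All these variables are independent. Put

$$\tilde a_j=\langle v_j+\sigma g+u_j,u_0\rangle,\qquad \sigma^2=\begin{cases}\varepsilon_0^{-2}&\text{in (a), (b)},\\ T\lambda^2/\delta&\text{in (c)}.\end{cases}$$

In the three cases, a signal scenario has

$$c=U+\lambda\langle g,u_0\rangle+\frac{\kappa(U/\delta)}T\sum_jw_j(2+a_j), \tag{6a}$$

$$c=U+\delta\,\kappa(U/\delta)\,S\Big(\frac1{T\delta}\sum_jw_j(2+\tilde a_j)\Big), \tag{6b}$$

$$c=\chi\Big(\delta\,[S(\tilde a_J)-W]-\psi\big(V+10(1-w_J)\big)\Big). \tag{6c}$$

In (6c) we set $c\equiv-3$ if $J>T$. For $\delta\le1/7$, we also have $c=-3$ near every point where $w_J=0$. Such a scenario therefore reveals nothing about $J$ or $v_J$ until its gate opens, which is what defeats reuse. All sample paths are infinitely differentiable.

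Let $\Phi$ and $\phi$ be the standard normal distribution function and density. If $\Pi(x,y)$ is the probability that a signal scenario has $c\ge y$, then

$$H(x,y)=(1-\omega)\Phi(z+F-y)+\omega\,\Pi(x,y). \tag{7}$$

The starting point has all $u_j=0$ and $(1-\omega)\Phi(z)=1-\alpha$. It is feasible, and neither it nor $f$ depends on the hidden vectors. We assume in Sections 3.2 and 3.3 that these vectors are admissible.

### 3.2 The Probability Function

**Lemma 3.** *The closed supports of $w_1,\ldots,w_T$ are disjoint, and $|a_j|<2$ on the support of $w_j$. Every $u$-derivative of $w_j$ has norm at most $C$. The function $F$ and its $x$-derivatives up to order $s+1$ are bounded by $C\Lambda$.*

*Proof.* On the support of $w_j$, we have $\|u_0\|\le1.2$, $\|u_j\|\le0.6$, and $\|u_i\|\ge0.69$ for $1\le i<j$. This proves the first two claims.

Consider a sum of functions of separate blocks, each with bounded derivatives. Its derivative of order $i\ge2$ in a unit direction $e$ is at most $C\sum_j\|e_j\|^i\le C$. Its gradient has norm at most $C\sqrt T$. Together with (5), this proves the claim about $F$.

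For $w_j$ we need a better gradient bound on the inner sum. A nonnegative function on $\mathbb R$ with bounded second derivative satisfies $(P')^2\le CP$, and this applies to $P$ extended by zero. The squared gradient of $\sum_{i<j}P(\|u_i-v_i\|^2)$ is therefore at most $C$ times the sum itself. That sum is at most $0.36$ on the support of $w_j$, so the chain rule completes the proof. □

**Lemma 4.** *For $|y|\le1$,*

$$\Pi(x,y)=\Pi_0(x,y)+\frac1T\sum_{j=1}^TL(w_j,a_j,y/\delta)+o(1), \tag{8}$$

*and every fixed derivative of the remainder is also $o(1)$. The derivatives of $\Pi_0$ are bounded by $C$, and $\Pi_0(\cdot,0)$ is constant. On $0\le w\le1$, $|a|\le2$, $|t|\le1/\delta$, the derivatives of $L(w,a,t)$ are bounded by $C$, and*

$$L(0,a,t)=0,\qquad \partial_wL(w,a,0)\ge0,\qquad \partial_aL(w,a,0)\ge0,\qquad \partial_aL(1,a,0)\ge1/C. \tag{9}$$

*Proof.* Consider (a) and (b). Let $b=b(t,\tau)$ solve $b+\kappa(b)S(\tau)=t$. The left-hand side has slope at least $1/2$ in $b$, so $b(t,\tau)$ has bounded derivatives. We have

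$$\Pr\{U+\delta\kappa(U/\delta)S(\tau)\ge y\}=\Phi(-y)+\delta M(y/\delta,\tau),\qquad M(t,\tau)=\int_{b(t,\tau)}^t\phi(\delta b')\,db'.$$

The derivatives of $M$ are bounded uniformly in $\delta$. Also $M(t,0)=0$ and $\partial_\tau M(0,0)=\kappa(0)\phi(0)$. Define

$$L(w,a,t)=T\delta\,M\Big(t,\frac{w(2+a)}{T\delta}\Big).$$

Since $T\delta$ is large by (5), this function satisfies (9). For $0\le w\le1$ and all real $a,t$, each of its derivatives is bounded by $C(1+|a|)^C$.

By disjointness of the supports, (8) holds without a remainder if its $j$th summand is replaced by

$$\mathrm EL\big(w_j,a_j,(y-\lambda\langle g,u_0\rangle)/\delta\big)\ \text{ in (a)},\qquad \mathrm EL(w_j,\tilde a_j,y/\delta)\ \text{ in (b)}.$$

Here $\Pi_0=\mathrm E\Phi(\lambda\langle g,u_0\rangle-y)$ in (a), and $\Pi_0=\Phi(-y)$ in (b). Both equal $1/2$ at $y=0$.

In (c), take $\Pi_0=0$ and

$$L(w,a,t)=\frac12\int \Pr\{W\le S(a)-t-\psi(b)/\delta\}\ q\big(b-10(1-w)\big)\,db,$$

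where $q$ is the density of $V$. The exact summand is again $\mathrm EL(w_j,\tilde a_j,y/\delta)$. Derivatives in $w$ fall on $q$, and those in $a,t$ fall on the smooth distribution function of $W$. All are therefore bounded uniformly in $\delta$. If $w=0$, then $\psi(b)\ge9$, so $L=0$ for $|t|\le1/\delta$. The other parts of (9) follow from the monotonicity of $S$ and $\psi$, and from $L(1,a,0)=\frac12\Pr\{W\le a\}$.

In every case, $g$ enters a summand and its derivatives in a unit direction only through inner products with vectors of bounded norm. These are normal with variance $O(1/k)$, and their coefficients do not depend on $k$. By the mean value theorem, setting $g=0$ changes each derivative by $o(1)$. Polarization passes from directional derivatives to operator norms. □

### 3.3 Critical Points and Verification of the Assumptions

**Lemma 5.** *There are constants $\mu,\Lambda,C_0$ such that, for small $\varepsilon$ and large $k$, every $\varepsilon$-critical point satisfies $\|u_j-v_j\|\le0.2$ for all $1\le j\le T$.*

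*Proof.* Let $x$ be $\varepsilon$-critical, and let $\theta$ attain the minimum in (3). Put

$$\zeta=\partial_zh=(1-\omega)\phi(z+F)\le0.4.$$

The $z$-coordinate gives $|\theta-(1-\theta)\zeta|\le\varepsilon$, so $\theta\le1/2$. Hence $0\le h-(1-\alpha)\le2\varepsilon$. By (7), $z+F$ lies in a bounded interval determined by $\alpha$. It follows that $\zeta\ge1/C$ and $\theta\ge1/C$, independently of $\mu$ and $\Lambda$.

Let $E_i$ be $T$ times the $u_i$-gradient of $\theta f-(1-\theta)h$, with the remainder in (8) omitted. By (3) and (5),

$$\|E_i\|\le T\lambda\varepsilon+o(1)\le2/C_0+o(1). \tag{10}$$

Suppose that $j\ge1$ is the first index with $\|u_j-v_j\|>0.2$, and write $u=u_j$, $v=v_j$. We show that $\|E_0\|+\|E_j\|$ is bounded below by a positive constant that does not depend on $C_0$. This contradicts (10) for large $C_0$.

If $\|u-v\|\le0.7$, the contribution of $F$ to $E_j$ has norm at least $0.2\zeta\Lambda$. The other contributions are bounded independently of $\Lambda$, by Lemmas 3 and 4. Fix $\Lambda$ so large that $\|E_j\|\ge1$ in this case.

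Now let $\|u-v\|>0.7$. Every $w_i$ with $i\ne j$ vanishes near $x$, and the last factor of $w_j$ equals one. Differentiation gives

$$E_0=p_0u_0-D(v+u),\qquad E_j=pu+D_1(u-v)-Du_0. \tag{11}$$

Here $D=(1-\theta)\omega\,\partial_aL$ and $D_1=-2(1-\theta)\zeta\Lambda A'$. Each of $p_0,p$ is $\theta\mu$ plus a nonnegative term involving $-R'\,\partial_wL$. All four coefficients are nonnegative and bounded by constants. By (9), there is a constant $b_0\in(0,1]$, independent of $\mu$, such that:

- $p=\theta\mu$ if $\|u\|<0.5$, and $p_0=\theta\mu$ if $\|u_0\|<1$;
- $D\ge b_0$ if both of these inequalities hold;
- $D=0$ if $\|u\|>0.6$.

Fix $\mu=b_0$. If $\|u\|>2$, then $E_j=\theta\mu u$, and if $\|u_0\|>2$, then $E_0=\theta\mu u_0$. We may therefore assume that both norms are at most $2$.

The vectors $u_0,u,v$ can be placed isometrically in $\mathbb R^3$. The listed conditions, the bounds on $\theta$ and the coefficients, and $\|u-v\|\ge0.7$ then define a compact set that does not depend on $\varepsilon$ or $k$. It suffices to show that $E_0=E_j=0$ has no solution in this set.

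Suppose first that a solution has $D=0$. Then $u_0=0$ and $u=\beta v$ with $0\le\beta<1$. Since $\|u-v\|\ge0.7$, we get $\|u\|\le0.31$. This implies $D\ge b_0$, a contradiction.

Suppose next that $D>0$, so that $\|u\|\le0.6<\|v\|$. With $D_2=D^2/p_0$, eliminating $u_0$ from (11) gives

$$(p+D_1-D_2)\,u=(D_1+D_2)\,v.$$

Hence $|p+D_1-D_2|>D_1+D_2$. This forces $2D_2<p$ and $u=\beta v$ with $0<\beta<1$. Again $\|u\|\le0.31$, so $p=\theta\mu\le p_0$. If $\|u_0\|\ge1$, then

$$D_2=\frac{p_0\|u_0\|^2}{\|u+v\|^2}\ge\frac p{1.32^2}>\frac p2.$$

If $\|u_0\|<1$, then $D_2\ge b_0^2/\mu=\mu\ge p$. Both contradict $2D_2<p$. □

**Lemma 6.** *For a constant $B=B(\alpha,r,s)$, small $\varepsilon$ and large $k$, all three families satisfy Assumptions 1 to 3. Family (a) satisfies Assumption 4 with $G=1$, and family (b) satisfies it with the given $G$.*

*Proof.* We have $\|\nabla^2f\|\le1/(T\lambda^2)\le1$. By (7), feasibility bounds $z+F$ from below. Since $F$ is bounded and $f\ge z$, Assumption 1 follows.

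At most one summand of (8) is nonzero near any point. Its contribution to the $i$th derivative of $h$ is at most $C/(T\lambda^i)$. Its contribution to $\partial_y^r\nabla_xH$ is at most $C/(T\lambda\delta^r)$. Assumption 3 now follows from (5), (7) and Lemma 3.

Every sample path is globally Lipschitz, with a constant proportional to $1+\|g\|$. Regular scenarios have bounded gradient, Hessian and density. It remains to check the moment bounds for signal scenarios. The moments of $\|g\|$ are bounded uniformly in $k$.

In (a) and (b), $\|\nabla c\|\le C(1+\|g\|)$, and the conditional density of $c$ given $g$ is at most $2\phi(0)$. This gives both gradient moment bounds. In (a), $\|\nabla^2c\|\le C/(T\lambda^2)\le C$. In (b),

$$\|\nabla^2c\|\le\frac{C(1+\|g\|)}\lambda1_{\{|U|\le\delta\}}+\frac{C(1+\|g\|)^2}\delta1_{\{\|u_0\|\le1.2,\ \sigma|\langle g,u_0\rangle|\ge1\}}.$$

The second term comes from $S''$, and its second moment is $o(1)$. Hence $\mathrm E\|\nabla^2c\|^2\le C\delta/\lambda^2+o(1)\le CG^2$.

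In (c), at most one value of $J$ permits $|c|\le1$ at a given $x$. On that event,

$$\|\nabla c\|\le \frac C\lambda\big[\delta(1+\sigma\|g\|)+\psi'(b)\big],\qquad b=V+10(1-w_J).$$

Given all variables except $W$, the event $|c|\le t$ has probability at most $Ct/\delta$. Given all variables except $V$, it restricts $\psi(b)$ to an interval $I$ of length $2t$, and $\int\psi'(b)^21_{\{\psi(b)\in I\}}\,db\le Ct$. Therefore

$$\mathrm E[\|\nabla c\|^21_{\{|c|\le t\}}]\le\frac{Ct}{T\lambda^2}\,[\delta(1+\sigma^2)+1]\le Ct.\qquad\square$$

These instances also satisfy the constraint qualification of Section 2.1, with $\tau$ depending only on $\alpha$. One takes $e$ in the $z$-direction.

### 3.4 Number of Simulation Calls

Let $\pi=\delta$ in (a) and (b), and $\pi=1/T$ in (c). Put

$$n=\lfloor\sigma^2/10\rfloor,\qquad N=\lfloor n/(2\pi)\rfloor.$$

In every case $\sigma^2\ge1/\delta$ and $\sigma^2/\pi\ge1/(\varepsilon_0^2\delta)$. For small $\varepsilon$, it follows that

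$$TN\ge\frac1{C\varepsilon^3\delta\lambda}. \tag{12}$$

**Lemma 7.** *Draw $v_1,\ldots,v_T$ independently from $N(0,I_k/k)$. Consider an algorithm of the relevant type that makes fewer than $TN$ calls. For small $\varepsilon$ and large $k$, with probability at least $0.9$, the vectors are admissible and the output satisfies $\|u_T-v_T\|>0.8$. The choice of $k$ does not depend on the algorithm.*

*Proof.* Treat the output as one further call, and divide the calls into $T$ stages of length $N$. We first run the algorithm with modified answers. In stage $j$, replace $A(\|u_i-v_i\|^2)$ by $0$ and $P(\|u_i-v_i\|^2)$ by $1$ for all $i\ge j$. The gates $w_i$ with $i>j$ then vanish, and the other gates are unchanged. The modified and true sample paths agree near every point at which

$$\|u_i-v_i\|>0.8\quad\text{for all }i\ge j. \tag{13}$$

If each call of the modified run satisfies (13) for its stage, the two runs coincide. We bound the probability that this fails.

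Fix $j$, and condition on $v_1,\ldots,v_{j-1}$ and the earlier stages. These are independent of $v_j,\ldots,v_T$. By an *observation* we mean $v_j+\sigma g'$, where $g'$ is a new independent copy of $g$. We claim that stage $j$ can be generated from three sources:

- randomness independent of $v_j$;
- at most one exact inner product $\langle v_j,u_0\rangle$ per call;
- at most one new observation per call, which is needed with conditional probability at most $\pi$.

Regular scenarios do not involve $v_j$ in this stage, so we consider signal scenarios.

*Case (a).* The value and gradient of (6a) are determined by $U$, $\langle v_j,u_0\rangle$ and $g+bv_j$, where

$$b=\frac{\kappa(U/\delta)\,w_j}{T\lambda}\in[0,1/\sigma].$$

In particular, these quantities determine $\langle g,u_0\rangle$. The coefficient $b$ depends on neither $g$ nor $v_j$, and it vanishes unless $|U|\le\delta$. When $b>0$, generate $g+bv_j$ as $b(v_j+\sigma g')+\sqrt{1-b^2\sigma^2}\,g''$, with $g''$ another independent copy of $g$. This uses one observation.

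*Case (b).* The answer involves $v_j$ only if $|U|\le\delta$ and $x$ lies in the support of $w_j$. The other gates then vanish near $x$. Thus the sample path near $x$, and with it every derivative, is determined by $U$ and the single observation $v_j+\sigma g$.

*Case (c).* Condition also on which scenarios are regular or have $J<j$, and on all their data. Every other scenario has so far appeared as the constant $-3$. Its label $J$ is uniform on $\{j,\ldots,2T\}$, and its variables $g,V,W$ have not been used. When it is first called in stage $j$, it therefore has $J=j$ with conditional probability at most $1/T$. In that event, its whole sample path in this stage is determined by $V,W$ and one observation. Calling it again requires no new observation. This proves the claim.

By the Chernoff bound, the stage needs more than $n$ observations with probability at most $e^{-n/6}$. Draw $n$ observations at its start, and abort if more are requested. Given these observations, $v_j$ is normal with covariance

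$$\frac{I_k}{k(1+n/\sigma^2)}\succeq\frac{0.9}kI_k.$$

After at most $N$ adaptively chosen inner products, $v_j$ remains normal, with the same variance in each direction of an affine subspace of dimension at least $k-N$. The next point is determined by the information already revealed. A ball has the largest such normal probability when it is centered at the mean. Hence, at each call,

$$\Pr\{\|u_j-v_j\|\le0.8\}\le\Pr\{0.9\,\chi^2_{k-N}\le0.64\,k\}=o(1),$$

where $\chi^2_{k-N}$ is a chi-square variable. The same bound holds for $v_i$ with $i>j$, since that vector is independent of the run so far.

A union bound shows that (13) fails somewhere with probability at most $Te^{-n/6}+T^2N\cdot o(1)$. The first term tends to zero with $\varepsilon$, because $T\le2\varepsilon_0^{-2}$ and $n\ge\lfloor1/(10\delta)\rfloor$. The second term, and the probability that the vectors are inadmissible, tend to zero as $k\to\infty$. □

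**Theorem 2.** *Fix $\alpha\in(0,1)$ and integers $r,s\ge1$. There are constants $B,C$ such that, for all sufficiently small $\varepsilon$ and all $G\ge1$, there is a dimension in which the following holds. Every algorithm described below fails to return an $\varepsilon$-critical point, with probability at least $0.9$, on some instance of the stated class.*

*(a) Under Assumptions 1 to 4 with $G=1$: every first-order single-pass algorithm with at most $C^{-1}\varepsilon^{-3-1/r-1/s}$ calls.*

*(b) Under Assumptions 1 to 4: every single-pass algorithm of any order with at most*

$$C^{-1}\varepsilon^{-3-1/r}\min\{\varepsilon^{-1/s},\,G\varepsilon^{-1/(2r)}\}\quad\text{calls.}$$

*(c) Under Assumptions 1 to 3: every algorithm of any order, with unrestricted reuse of scenarios, with at most $C^{-1}\varepsilon^{-3-1/r-1/s}$ calls.*

*Proof.* By (12), each budget is smaller than $TN$ when $C$ is large. By averaging in Lemma 7, there are fixed admissible vectors for which the output satisfies $\|u_T-v_T\|>0.8$ with probability at least $0.9$. The corresponding instance belongs to the stated class by Lemma 6. Such an output is not $\varepsilon$-critical, by Lemma 5. □

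Theorems 1(a) and 2(c) determine the complexity under Assumptions 1 to 3, up to the logarithmic factor. Theorem 2(c) covers sample-average methods, including that of Hong and Jiang (2017), when each evaluation of a scenario counts as one call.

### 3.5 The Value of the Hessian

Comparing the two theorems under Assumption 4 gives the following result. By the *exponent* we mean the power of $1/\varepsilon$ in the number of calls, in the worst case over all dimensions and ignoring logarithms.

**Corollary 1.** *Consider single-pass algorithms under Assumptions 1 to 4, with $B$ a sufficiently large constant. The optimal exponent of first-order algorithms is $3+1/r+1/s$.*

*(i) Let $G$ be fixed. If $s<r$, second-order algorithms achieve the strictly smaller exponent $3+2/r$. If $s\ge2r$, no order of derivative information reduces the exponent.*

*(ii) Let $G=\varepsilon^{-1/(2r)}$. For every order $q\ge2$, the optimal exponent is*

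$$3+\frac1r+\frac1{\max\{r,s\}}.$$

*In this class, Hessians reduce the exponent if and only if $s<r$.*

The value of $G$ in (ii) is the largest order of curvature for which Lemma 1 keeps the variance of the Hessian estimator at its usual order $\delta^{-3}$.

The threshold $s=r$ has a simple interpretation. Extrapolation keeps a gradient estimate accurate over a distance $\varepsilon^{1/s}$. The Hessian estimator does so over one bandwidth, $\varepsilon^{1/r}$. It is useful when the second distance is the longer one.

By Theorem 1(b), the same saving is available from two gradient evaluations on a common scenario. This is consistent with the experiments of Hong and Jiang (2017), whose solver already works with a fixed sample. Our worst-case bounds, however, do not analyze their particular example.

## 4 Conclusions

Under Assumptions 1 to 3, finding a feasible $\varepsilon$-critical point of a joint CCP takes $\varepsilon^{-3-1/r-1/s}$ simulation calls in the worst case over dimensions, up to a logarithmic factor. Relative to the known rate for smooth expectations, the indicator costs a factor $\varepsilon^{-1/r}$. Kernel gradient estimation is optimal in this sense. Under Assumption 4, the Hessian estimator gives single-pass algorithms a provable polynomial advantage when the gradient is smoother in the thresholds than in the decision.

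Three questions remain. For fixed $G$ and $s<2r$, our bounds for second-order algorithms do not match, and we do not know whether Hessians help when $r\le s<2r$. Our lower bound with unrestricted reuse does not hold under uniform bounds in Assumption 4 by the present proof, and it would be useful to know the complexity in that setting. Finally, the lower bounds require a dimension that grows as $\varepsilon$ decreases, so better rates may be possible in fixed dimension.

## References

L. Andrieu, G. Cohen, and F. J. Vázquez-Abad. Gradient-based simulation optimization under probability constraints. *European J. Oper. Res.*, 212(2):345–351, 2011.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In *Proc. COLT*, 2020.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 199:165–214, 2023.

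R. Bollapragada and Y. Kumar. Stochastic augmented Lagrangian framework with second-order convergence guarantees for nonconvex expectation-constrained optimization. arXiv:2609.27329, 2026.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 184:71–120, 2020.

Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

Y. Cui, J. Liu, and J.-S. Pang. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175, 2022.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *Proc. ICML*, 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *Proc. NeurIPS*, 2019.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23(4):2341–2368, 2013.

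C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv preprint, 2024.

L. J. Hong and G. Jiang. Gradient and Hessian of joint probability function with applications on chance constrained programs. Manuscript, City University of Hong Kong, January 2017.

L. J. Hong, Y. Yang, and L. Zhang. Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach. *Oper. Res.*, 59(3):617–630, 2011.

R. Kannan and J. R. Luedtke. A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Math. Programming Comput.*, 13:705–751, 2021.

A. Peña-Ordieres, J. R. Luedtke, and A. Wächter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM J. Optim.*, 30(3):2221–2250, 2020.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

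C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 8(6):1348–1360, 1980.

D. M. Topkis and A. F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM J. Control*, 5(2):268–279, 1967.

H. Tran and A. Cutkosky. Better SGD using second-order momentum. In *Proc. NeurIPS*, 2022.

M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank–Wolfe. In *Proc. AISTATS*, 2020.
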